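# Converse negative imaginary theorems for reciprocal and damped modal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse negative imaginary (NI) theorems of Khong, Zhao and Lanzon are strengthened and extended to flexible structures with real mode shapes and prescribed damping. All controllers are stable and rational. We first show that the strictly NI property is already forced by undamped reciprocal plants with at most two modes. For any set of stable modes with compact frequency-response value sets and a bound on the mode shapes, we then show that a frequency-wise circle condition is necessary and sufficient for robust stability with a symmetric controller. Three modes suffice to test it, and two do not in general. For a nonsymmetric controller, the condition is exact when two or more copies of the controller act on one structure. For a minimum damping ratio $\zeta$, it has a closed form that reduces to the strictly NI and static gain conditions at $\zeta=0$. Finally, for $\zeta>0$ we bound, with the best constant, how far any robustly stabilising controller can be from NI.

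## 1 Introduction

A converse theorem identifies an uncertainty class for which a stability condition cannot be relaxed. Classical examples concern small gain [18, Theorem 9.1] and passivity [1], and more recent ones concern integral quadratic constraints [4].

Negative imaginary (NI) systems were introduced in [8] to describe structures with colocated force actuators and position sensors. Their converse theory is due to Khong, Zhao and Lanzon [6]. They proved that a stable controller must be strictly NI (SNI) if it stabilises any one of several classes of marginally stable NI plants [6, Theorems 3, 5 and 6]. For instance, $C$ stabilises every NI plant without poles at the origin satisfying $P(\infty)\ge0$ and $P(0)<\gamma I$ if and only if $C$ is SNI and $C(0)\le\gamma^{-1}I$.

These classes are much larger than the modal models $\sum_i p_i(s)\psi_i\psi_i^T$ that motivate them. A modal model is reciprocal, meaning that $P=P^T$, whereas the destabilising plants of [6] generally are not. Moreover, a lower bound on the modal damping is often known. This leaves open what robust stability demands of a controller once such information is used.

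Several works bear on this question. Frequency-dependent stability conditions for loops whose components need not both be NI are given in [3, 5]. For matrices, nonsingularity over a unitary orbit is characterised by separation of Davis–Wielandt shells [10], which refines work of Wielandt [14]. Control applications appear in [9, 17]. The necessity part of that characterisation uses complex changes of basis, which do not preserve real mode shapes. Symmetry is known to make passivity necessary for the absolute stability of multiports [16], and to make the small phase condition necessary [15].

This paper gives the following results for stable rational controllers.

1. The SNI conclusion of [6, Theorems 3, 5 and 6] follows from stability against undamped reciprocal plants with at most two modes and arbitrarily small static gain (Theorem 2).
2. For any set of stable modes with compact value sets, a circle condition is exact for symmetric controllers. It is also exact for arbitrary controllers used in two or more copies (Theorem 3).
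3. For a minimum damping ratio $\zeta\ge0$, this condition has a closed form (Theorem 4). The case $\zeta=0$ is the SNI and static gain condition of [6].
4. For $\zeta>0$, robust stability does not require the NI property. It does limit the violation of the NI inequality, for symmetric and nonsymmetric controllers alike, and we find the best constant in this bound (Theorem 5).

The main new tool is the real case of Lemma 7. For a single nonsymmetric controller and $\zeta>0$, we obtain a sufficient condition and a necessary condition, but not an exact one.

Section 2 fixes the notation and the uncertainty classes. Section 3 contains the direct results and Section 4 their converses. Section 5 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

The Euclidean norm is $|x|$. The transpose, conjugate transpose and largest singular value of a matrix $M$ are $M^T$, $M^*$ and $\bar\sigma(M)$. If $M$ has real eigenvalues, $\bar\lambda(M)$ is the largest. We call $M$ a contraction if $\bar\sigma(M)\le1$, and symmetric if $M=M^T$, even when $M$ is complex. The numerical range $W(M)=\{x^*Mx:|x|=1\}$ is convex by the Toeplitz–Hausdorff theorem [2]. The Kronecker product is $\otimes$ and the convex hull is $\operatorname{conv}$.

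All systems are proper and real-rational, and $\mathcal{RH}_\infty$ denotes the stable ones. At $\omega=\infty$, $G(j\omega)$ means $G(\infty)$.

### 2.2 Feedback stability

The positive feedback interconnection $[P,C]$ is stable if
$$\begin{bmatrix}I\\ C\end{bmatrix}(I-PC)^{-1}\begin{bmatrix}I&P\end{bmatrix}\in\mathcal{RH}_\infty .$$
The following is a standard consequence of the Nyquist criterion [18].

**Lemma 1.** *Let $P,C\in\mathcal{RH}_\infty^{n\times n}$. If $[P,C]$ is stable, then $\det(I-P(j\omega)C(j\omega))\ne0$ for all $\omega\in[0,\infty]$. Conversely, if $\det(I-\tau P(j\omega)C(j\omega))\neq0$ for all $\tau\in[0,1]$ and $\omega\in[0,\infty]$, then $[P,C]$ is stable.*

We also need a test that allows poles on the imaginary axis.

**Lemma 2.** *Let $C\in\mathcal{RH}_\infty^{n\times n}$ and $P=ED^{-1}E^T$, where $E$ is real, $E^TE=I$, and $D$ is diagonal with nonzero real polynomials on its diagonal. If $[P,C]$ is stable, then $D(s)-E^TC(s)E$ is nonsingular whenever $\operatorname{Re}s\ge0$.*

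**Proof.** The inverse of $D-E^TCE$ is $E^T(I-PC)^{-1}PE$, which is stable. ∎

### 2.3 Negative imaginary systems

Only NI systems without poles at the origin are needed.

**Definition 1** [7, 8]. A square system $G$ belongs to $\mathcal N_0$ if:

- it has no poles at the origin or in the open right half plane;
- $j(G(j\omega)-G(j\omega)^*)\ge0$ for each $\omega\in(0,\infty)$ such that $j\omega$ is not a pole;
- each pole $j\omega_0$ with $\omega_0>0$ is simple and satisfies $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\ge0$.

A system $G\in\mathcal{RH}_\infty$ is SNI if $j(G(j\omega)-G(j\omega)^*)>0$ for all $\omega\in(0,\infty)$.

Note that $x^*j(M-M^*)x=-2\operatorname{Im}(x^*Mx)$.

**Lemma 3.**

(a) ([8, Lemma 2], [7, Lemma 8]) *If $G\in\mathcal N_0$, then $G(0)$ and $G(\infty)$ are symmetric and $G(0)\ge G(\infty)$.*

(b) ([6, Theorem 2]) *Let $P\in\mathcal N_0$ with $P(\infty)\ge0$, and let $C$ be SNI. If $\bar\lambda(P(0)C(0))<1$ and $\bar\lambda(P(\infty)C(\infty))<1$, then $[P,C]$ is stable.*

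### 2.4 Modal uncertainty

**Definition 2.** Let $\mathcal M$ be a nonempty set of scalar systems, called modes, and let $\gamma>0$. The class $\mathcal P_n(\mathcal M,\gamma)$ consists of all finite sums
$$P(s)=\sum_{i}p_i(s)\psi_i\psi_i^T,\qquad p_i\in\mathcal M,\quad \psi_i\in\mathbb R^n,\quad \sum_i\psi_i\psi_i^T\le\gamma I. \tag{1}$$
The sums with at most $m$ terms form the subclass $\mathcal P_n^m(\mathcal M,\gamma)$. We call $\mathcal M$ *admissible* if $\mathcal M\subset\mathcal{RH}_\infty$ and the value set
$$Z_\omega=\{0\}\cup\{p(j\omega):p\in\mathcal M\}$$
is compact for every $\omega\in[0,\infty]$.

Every finite set of stable modes is admissible. Our principal example is
$$\mathcal M_\zeta=\left\{\frac1{\mu s^2+\delta s+1}:\ \mu\ge0,\ \delta\ge2\zeta\sqrt\mu\right\},\qquad\zeta\ge0 .$$
It consists of all modes with damping ratio at least $\zeta$, together with their massless limits, which include the static mode $p=1$. Each $P\in\mathcal P_n(\mathcal M_\zeta,\gamma)$ lies in $\mathcal N_0$ and has $P(\infty)\ge0$. The constraint in (1) is then the static gain bound $P(0)\le\gamma I$.

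For $\zeta>0$, we have $Z_0=Z_\infty=\{0,1\}$. For every $\omega\in(0,\infty)$, the value set is
$$Z^\zeta=\{0\}\cup\{(1-r^2+j\nu)^{-1}: r\ge0,\ \nu\ge2\zeta r\}. \tag{2}$$
The denominators in (2) form a closed set that excludes $0$. Hence $\mathcal M_\zeta$ is admissible for $\zeta>0$.

## 3 Direct results

The condition to be studied is a circle criterion with a complex centre.

**Definition 3.** Let $Z\subset\mathbb C$ be compact with $0\in Z$. A matrix $M\in\mathbb C^{n\times n}$ is *separated from* $Z$ if there are $a\in\mathbb C$ and $b\in\mathbb R$ such that
$$|z|^2-2\operatorname{Re}(a\bar z)\le b\quad\forall z\in Z,\qquad I-aM-\bar aM^*-bM^*M>0. \tag{3}$$

This is a convex feasibility problem in three real unknowns. It will be useful to write it homogeneously. By a *form* we mean
$$Q(q,f)=d|q|^2-2\operatorname{Re}(a\,q^*f)-b|f|^2,\qquad d,b\in\mathbb R,\ a\in\mathbb C,$$
where $q$ and $f$ are complex vectors of any common length. Thus $Q$ is an arbitrary Hermitian form on $\mathbb C^2$, summed over the coordinates.

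Put $\hat M=\operatorname{diag}(M,0)\in\mathbb C^{(n+1)\times(n+1)}$. Then $M$ is separated from $Z$ if and only if some form satisfies
$$Q(z,1)\le0\quad\forall z\in Z,\qquad Q(q,\hat Mq)>0\quad\forall q\ne0. \tag{4}$$
Indeed, the last coordinate of $q$ forces $d>0$, and one may scale to $d=1$.

Lemma 4 and Theorem 1 follow the usual graph separation argument [9, 11].

**Lemma 4.** *If $M$ is separated from $Z$, then $\det(I-\Phi\Lambda\Phi^*M)\ne0$ for every contraction $\Phi\in\mathbb C^{n\times m}$ and every diagonal $\Lambda$ with diagonal entries in $Z$.*

**Proof.** Let $Q$ be given by (3), with $d=1$. Since $0\in Z$, we have $b\ge0$. Suppose that $q=\Phi\Lambda\Phi^*f$ with $f=Mq$. Put $f'=\Phi^*f$ and $q'=\Lambda f'$. Then $|q|\le|q'|$, $|f|\ge|f'|$ and $q^*f=q'^*f'$. Therefore
$$Q(q,Mq)\le Q(q',f')=\sum_i|f'_i|^2Q(\Lambda_{ii},1)\le0,$$
and (3) gives $q=0$. ∎

**Theorem 1.** *Let $\mathcal M$ be admissible, $\gamma>0$ and $C\in\mathcal{RH}_\infty^{n\times n}$. Suppose that $\gamma C(j\omega)$ is separated from $Z_\omega$ for every $\omega\in[0,\infty]$. Then $[P,I_N\otimes C]$ is stable for all $N\ge1$ and all $P\in\mathcal P_{Nn}(\mathcal M,\gamma)$.*

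**Proof.** If (3) holds for $M$, it holds for $I_N\otimes M$. For $\tau\in[0,1]$, (1) gives $\tau P(j\omega)=\gamma\Phi\Lambda\Phi^T$, where $\Phi$ is a real contraction and $\Lambda$ is diagonal with entries in $Z_\omega$. Now apply Lemmas 4 and 1. ∎

For $\mathcal M_\zeta$, the unknowns $a$ and $b$ can be eliminated. Define
$$\Sigma_\zeta=\left\{v\in\mathbb C:\ \operatorname{Re}v\ge0,\ \operatorname{Im}v\ge2\zeta|v|\sqrt{\operatorname{Re}v}\right\}.$$
The set $\Sigma_0$ is the closed first quadrant. For $\zeta>0$, $\Sigma_\zeta$ is the epigraph of
$$\chi(x)=2\zeta x^{3/2}(1-4\zeta^2x)^{-1/2},\qquad 0\le x<1/(4\zeta^2),$$
whose graph is a branch of a cissoid. The function $\chi$ is a product of nonnegative increasing convex functions, so it is increasing and convex. Hence $\Sigma_\zeta$ is closed and convex. Consider the condition
$$\det(I-M)\ne0\quad\text{and}\quad 1+y^*M(I-M)^{-1}y\notin\Sigma_\zeta\ \text{ for all } y\in\mathbb C^n,\ 0<|y|\le1. \tag{5}$$

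**Lemma 5.**

(a) *For $\zeta>0$, a matrix $M$ is separated from $Z^\zeta$ if and only if (5) holds.*

(b) *For $\zeta=0$, (5) holds if and only if $j(M-M^*)>0$.*

(c) *A real matrix $M$ is separated from $\{0,1\}$ if and only if $M+M^T<2I$.*

**Proof.** (a) Put $v=z/(z-1)$. If $z=(1-r^2+j\nu)^{-1}\neq1$, then $v=(r^2-j\nu)^{-1}$, so $\operatorname{Re}v=r^2|v|^2$ and $\operatorname{Im}v=\nu|v|^2$. Hence $z\mapsto v$ maps $Z^\zeta\setminus\{1\}$ onto $\Sigma_\zeta$.

With $y=q-f$, the forms are exactly the expressions
$$Q(q,f)=e|q|^2+\operatorname{Re}(\eta\,y^*q)-\kappa|y|^2,\qquad e,\kappa\in\mathbb R,\ \eta\in\mathbb C .$$
Here $Q(1,1)=e$. For $z\ne1$, we have $Q(z,1)=|z-1|^2\varphi(v)$, where $\varphi(v)=e|v|^2+\operatorname{Re}(\eta v)-\kappa$. Since $1\notin\Sigma_\zeta$, condition (5) says that $V=(I-\hat M)^{-1}$ exists and $W(V)\cap\Sigma_\zeta=\emptyset$.

Suppose (4) holds. Then $e\le0$, and $\varphi\le0$ on $\Sigma_\zeta$. If $(I-\hat M)q=0$, then $Q(q,\hat Mq)=e|q|^2\le0$, so $q=0$. Thus $V$ exists. For a unit vector $y$, put $q=Vy$ and $v=y^*Vy$. Since $|v|\le|q|$ and $e\le 0$, we get $\varphi(v)\ge Q(q,\hat Mq)>0$. Hence $v\notin\Sigma_\zeta$.

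Conversely, suppose (5) holds. The compact convex set $W(V)$ is disjoint from the closed convex set $\Sigma_\zeta$. Hence some function $\operatorname{Re}(\eta v)-\kappa$ is positive on the first and negative on the second. The corresponding form with $e=0$ satisfies (4).

(b) Since $y$ may be scaled down, (5) says that $I-M$ is invertible and $\operatorname{Im}(y^*M(I-M)^{-1}y)<0$ for all $y\ne0$. With $y=(I-M)x$, this imaginary part equals $\operatorname{Im}(x^*Mx)$. Finally, $j(M-M^*)>0$ itself implies that $I-M$ is invertible.

(c) If $M+M^T<2I$, take $a=1/2$ and $b=0$. Otherwise some real $x$ with $|x|\le1$ has $x^TMx=1$. Lemma 4 with $\Phi=x$ and $\Lambda=1$ then rules out separation. ∎

## 4 Converse results

We treat in turn undamped modes, general admissible mode sets, and modes with a minimum damping ratio.

### 4.1 Uncertainty with poles on the imaginary axis

The next lemma replaces a complex direction by at most two real mode shapes.

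**Lemma 6.** *Let $h(w)=\alpha|w|^2+\operatorname{Re}(\beta w)+\eta$, with $\alpha\ge0$, $\beta\in\mathbb C$ and $\eta\in\mathbb R$. Suppose that $M\in\mathbb C^{n\times n}$ and $x\ne0$ satisfy*
$$\alpha|Mx|^2+\operatorname{Re}(\beta\,x^*Mx)+\eta|x|^2\le0. \tag{6}$$
*Then there are $m\in\{1,2\}$, a matrix $E\in\mathbb R^{n\times m}$ with $E^TE=I$, and numbers $w_1,\dots,w_m$ with $h(w_i)\le0$, such that $\operatorname{diag}(w_i)-E^TME$ is singular. If $\alpha=0$ and (6) is an equality, one can take $h(w_i)=0$.*

**Proof.** Let $\mathcal X\subset\mathbb R^n$ be the span of $\operatorname{Re}x$ and $\operatorname{Im}x$, and let $m=\dim\mathcal X$. On $\mathcal X$, consider the real quadratic form
$$\varphi(e)=\alpha|e^TMx|^2+\operatorname{Re}\big(\beta\,\overline{e^Tx}\;e^TMx\big)+\eta|e^Tx|^2 .$$
Choose an orthonormal basis $e_1,\dots,e_m$ on which $\varphi$ takes equal values. For $m=2$, this is done by rotating an eigenbasis through $\pi/4$. Let $E$ have these columns. Since $EE^Tx=x$,
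$$m\,\varphi(e_i)=\alpha|E^TMx|^2+\operatorname{Re}(\beta\,x^*Mx)+\eta|x|^2\le0,$$
with equality in the case mentioned last in the lemma.

By the definition of $\mathcal X$, we have $e_i^Tx\ne0$. Put $w_i=e_i^TMx/e_i^Tx$. Then $h(w_i)=\varphi(e_i)/|e_i^Tx|^2$ and $(\operatorname{diag}(w_i)-E^TME)E^Tx=0$. ∎

Theorem 2 shows that two ideal mass–spring modes are as demanding as a whole class of NI plants.

**Theorem 2.** *Let $C\in\mathcal{RH}_\infty^{n\times n}$ and $\gamma>0$. The following are equivalent:*

(i) *$[P,C]$ is stable for all $P\in\mathcal N_0$ with $P(\infty)\ge0$ and $P(0)\le\gamma I$;*

(ii) *$[P,C]$ is stable for all plants*
$$P(s)=\sum_{i=1}^m\frac{e_ie_i^T}{\mu_is^2+k_i},\qquad m\le2,\quad\mu_i>0,\quad k_i\ge\gamma^{-1}, \tag{7}$$
*with orthonormal $e_i\in\mathbb R^n$;*

(iii) *$C$ is SNI and $C(0)<\gamma^{-1}I$.*

**Proof.** Statement (i) contains (ii). The implication from (iii) to (i) is as in [6]. By Lemma 3(a), we have $C(\infty)\le C(0)\le\kappa I$ for some $\kappa\in(0,\gamma^{-1})$, and $0\le P(\infty)\le P(0)\le\gamma I$. Hence $\bar\lambda(PC)\le\kappa\gamma<1$ at $s=0$ and $s=\infty$, and Lemma 3(b) applies.

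Now assume (ii). We prove (iii) in three steps.

**Step 1.** Suppose that $\operatorname{Im}(x^*C(j\omega)x)=0$ for some $\omega\in(0,\infty)$ and $x\ne0$. Lemma 6 with $h(w)=\operatorname{Im}w$ gives $E=[e_1\ \cdots\ e_m]$ and real $w_i$ such that $\operatorname{diag}(w_i)-E^TC(j\omega)E$ is singular. Choose $k_i>\max\{w_i,\gamma^{-1}\}$ and $\mu_i=(k_i-w_i)/\omega^2$. Then $\mu_i(j\omega)^2+k_i=w_i$. By Lemma 2, the plant (7) is not stabilised, a contradiction.

Thus $\operatorname{Im}(x^*C(j\omega)x)$ does not vanish on the connected set $(0,\infty)\times(\mathbb C^n\setminus\{0\})$. It therefore has constant sign there.

**Step 2.** Suppose this sign is positive. Fix a real unit vector $e$ and put $c=e^TCe$. By the implicit function theorem, $s^2+1-\epsilon c(s)$ has a zero
$$s(\epsilon)=j+\frac{\epsilon\,c(j)}{2j}+O(\epsilon^2).$$
Its real part is $\frac\epsilon2\operatorname{Im}c(j)+O(\epsilon^2)$, which is positive for small $\epsilon>0$. By Lemma 2, the plant $\epsilon ee^T/(s^2+1)$ is not stabilised. Hence the sign is negative, and $C$ is SNI.

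**Step 3.** By Lemma 3(a), $C(0)$ is symmetric. Suppose that $k=e^TC(0)e\ge\gamma^{-1}$ for some real unit vector $e$. Lemma 2 at $s=0$ shows that $ee^T/(s^2+k)$ is not stabilised. Hence $C(0)<\gamma^{-1}I$. ∎

Each uncertainty class in [6, Theorems 3, 5 and 6] contains the plants (7) for a sufficiently small $\gamma$. Theorem 2 therefore gives the SNI conclusion of all three theorems under a weaker hypothesis.

One mode is not enough. Let
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad C(s)=\frac{1}{2\gamma(s+1)}I_2+\kappa J.$$
For $P=p\psi\psi^T$, the system $(I-PC)^{-1}P=p(1-p\,\psi^TC\psi)^{-1}\psi\psi^T$ does not depend on $\kappa$. Hence $C$ stabilises every plant (7) with $m=1$. For $\kappa\ne0$, however, $C(0)$ is not symmetric, so $C$ is not NI.

### 4.2 Stable modal uncertainty

We next prove the converse of Lemma 4. Its complex case is a variant of the unitary orbit results in [10, 14]. The real case is what permits the construction of plants of the form (1). It uses vectors satisfying $Tu=\bar u$, as in Takagi's factorisation [13], together with a boundary argument in the plane.

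**Lemma 7.** *Let $Z\subset\mathbb C$ be compact with $0\in Z$, and suppose that $M\in\mathbb C^{n\times n}$ is not separated from $Z$. Then there are $z_1,z_2,z_3\in Z$ and a contraction $\Phi\in\mathbb C^{n\times3}$ such that*
$$\det(I-\Phi\Lambda\Phi^*M)=0,\qquad\Lambda=\operatorname{diag}(z_1,z_2,z_3).$$
*If $M=M^T$, then $\Phi$ can be chosen real.*

**Proof.** **Step 1: a limiting form.** The zero matrix is separated from $Z$, and separation is an open condition on the matrix. Hence there is a smallest $t_*\in(0,1]$ such that $t_*M$ is not separated. If $\Phi$ works for $t_*M$, then $\sqrt{t_*}\,\Phi$ works for $M$. We may therefore assume that $tM$ is separated for all $t\in[0,1)$. Note that $M\ne0$. Also $Z\ne\{0\}$, since otherwise $a=b=0$ would satisfy (3).

Take forms satisfying (4) for $tM$, normalise their coefficient vectors, and pass to a convergent subsequence as $t\uparrow1$. This gives a nonzero form $Q$ with
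$$Q(z,1)\le0\quad\forall z\in Z,\qquad Q(q,\hat Mq)\ge0\quad\forall q. \tag{8}$$

We claim that $Q$ is indefinite on $\mathbb C^2$. If it were positive semidefinite, it would vanish at $(0,1)$ and at $(z,1)$ for some $z\ne0$. If it were negative semidefinite, it would vanish at every coordinate pair of every $(q,\hat Mq)$. These pairs include $(1,0)$ and a pair with nonzero second entry. In either case a semidefinite form would vanish on a basis, so $Q=0$, a contradiction.

Consequently there is an invertible $L\in\mathbb C^{2\times2}$ such that
$$Q(q,f)=|u|^2-|v|^2,\qquad [\,u\ \ v\,]=[\,q\ \ f\,]L .$$
When $f=\hat Mq$, (8) gives $|v|\le|u|$. In particular, $u=0$ implies $v=0$ and hence $q=0$. Therefore
$$T=(L_{12}I+L_{22}\hat M)(L_{11}I+L_{21}\hat M)^{-1}$$
is a well-defined contraction, and $f=\hat Mq$ is equivalent to $v=Tu$. If $M$ is symmetric, then so is $T$. Put
$$\mathcal U=\ker(I-T^*T)=\{u:|Tu|=|u|\}.$$

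**Step 2: a common point.** Write $G(q,f)=[\,q\ f\,]^*[\,q\ f\,]$. The forms are precisely the real-linear functionals of this $2\times2$ Hermitian matrix. Consider the compact convex sets
$$\operatorname{conv}\{G(q,\hat Mq):|q|^2+|\hat Mq|^2=1\},\qquad \operatorname{conv}\left\{\frac{G(z,1)}{1+|z|^2}:z\in Z\right\}.$$
Both consist of matrices of trace one. If they were disjoint, a strictly separating functional minus a multiple of the trace would satisfy (4). They therefore intersect, which gives an identity between finite nonempty sums:
$$\sum_kG(q_k,\hat Mq_k)=\sum_i c_i\,G(z_i,1),\qquad q_k\ne0,\quad c_i>0,\quad z_i\in Z. \tag{9}$$

Apply $Q$ to (9). By (8), it vanishes on every term. Thus $[\,q_k\ \ \hat Mq_k\,]L=[\,u_k\ \ Tu_k\,]$ with $0\neq u_k\in\mathcal U$. Likewise, $[\,z_i\ \ 1\,]L$ is a nonzero multiple of $[\,1\ \ \xi_i\,]$ for some $\xi_i$ with $|\xi_i|=1$.

Multiply (9) by $L^*$ on the left and $L$ on the right, and divide the $(1,2)$ entry by the $(1,1)$ entry. This produces a point
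$$\theta\in\operatorname{conv}\{u^*Tu:u\in\mathcal U,\ |u|=1\}\cap\Pi,\qquad \Pi=\operatorname{conv}\{\xi_i\}.$$
The set $\{u^*Tu:u\in\mathcal U,\ |u|=1\}$ is the numerical range of a compression of $T$, so it is already convex. Hence there is a vector $u$ with
$$u\in\mathcal U,\qquad|u|=1,\qquad u^*Tu\in\Pi. \tag{10}$$

**Step 3: the symmetric case.** Let $T=T^T$. We show that (10) has a solution that also satisfies $Tu=\bar u$.

For $u\in\mathcal U$, put $\mathcal Ju=\overline{Tu}$. Since $T^*=\bar T$, we have $T\mathcal Ju=\overline{T^*Tu}=\bar u$. It follows that $\mathcal J$ is an antilinear involution of $\mathcal U$. Its fixed points form the real vector space $\mathcal U_{\mathbb R}=\{u:Tu=\bar u\}$, and every $u\in\mathcal U$ can be written as $u_1+ju_2$ with $u_1,u_2\in\mathcal U_{\mathbb R}$.

The numbers $u_1^*u_2=u_1^TTu_2$ and $u_1^*Tu_2=\overline{u_1^Tu_2}$ are both unchanged when $u_1$ and $u_2$ are exchanged. The cross terms therefore cancel, and
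$$|u|^2=|u_1|^2+|u_2|^2,\qquad u^*Tu=u_1^*Tu_1+u_2^*Tu_2 .$$
Hence $\theta$ lies in the compact set $K=\operatorname{conv}\mathcal V$, where
$$\mathcal V=\{u^*Tu:u\in\mathcal U_{\mathbb R},\ |u|=1\}.$$

Next we show that the boundary $\partial K$ of $K$ in $\mathbb C$ lies in $\mathcal V$. Take a point of $\partial K$ and a supporting line through it, on which some functional $w\mapsto\operatorname{Re}(e^{j\phi}w)$ attains its maximum over $K$. The unit vectors of $\mathcal U_{\mathbb R}$ that maximise the real quadratic form $\operatorname{Re}(e^{j\phi}u^*Tu)$ form the unit sphere of an eigenspace. The map $u\mapsto u^*Tu$ is continuous and even, so the image of this sphere is connected, even if the eigenspace has dimension one. This image lies in the supporting line and is therefore a segment, possibly a point. The intersection of $K$ with the line is the convex hull of this image, and so equals the image. Thus $\partial K\subset\mathcal V$.

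Finally, $K$ lies in the closed unit disc, so $\xi_1$ is not an interior point of $K$. The segment from $\theta$ to $\xi_1$ therefore meets $\partial K$. This segment lies in $\Pi$. Hence $\mathcal V\cap\Pi\ne\emptyset$, as required.

**Step 4: construction of $\Phi$.** Take $u$ as in (10), with $Tu=\bar u$ if $M$ is symmetric. By Carathéodory's theorem, after relabelling and with repetitions allowed,
$$u^*Tu=\sum_{i=1}^3\lambda_i\xi_i,\qquad\lambda_i\ge0,\quad\sum_{i=1}^3\lambda_i=1 .$$
Define $g\in\mathbb C^3$ by $g_i=\sqrt{\lambda_i}\,\xi_i^{-1/2}$, using either square root. Then $\bar g_i=\xi_ig_i$, and so $G(g,\bar g)=G(u,Tu)$.

Let $\mathcal G=\operatorname{span}\{g,\bar g\}$. Because the two Gram matrices agree, there is a unique matrix $\hat\Phi\in\mathbb C^{(n+1)\times3}$ with
$$\hat\Phi g=u,\qquad\hat\Phi\bar g=Tu,\qquad\hat\Phi\,\mathcal G^\perp=\{0\},$$
and it is isometric on $\mathcal G$. If $Tu=\bar u$, the complex conjugate of $\hat\Phi$ has the same three properties, so $\hat\Phi$ is real.

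Put $[\,q\ \ f\,]=[\,u\ \ Tu\,]L^{-1}$ and $[\,q'\ \ f'\,]=[\,g\ \ \bar g\,]L^{-1}$. Then $f=\hat Mq$ and $q\ne0$. Row $i$ of $[\,q'\ \ f'\,]$ is a multiple of $[\,z_i\ \ 1\,]$, so $q'=\Lambda f'$. Moreover, $q=\hat\Phi q'$ and $f=\hat\Phi f'$. Since $f'\in\mathcal G$, we also have $f'=\hat\Phi^*f$. Combining these relations gives
$$q=\hat\Phi\Lambda\hat\Phi^*\hat Mq .$$
Let $\Phi$ consist of the first $n$ rows of $\hat\Phi$. Then $\Phi$ is a contraction, and
$$0=\det(I_3-\Lambda\hat\Phi^*\hat M\hat\Phi)=\det(I_3-\Lambda\Phi^*M\Phi)=\det(I_n-\Phi\Lambda\Phi^*M).\qquad∎$$

The main result is an exact converse for every admissible set of modes. In its statement, $I_N\otimes C$ represents $N$ identical controllers attached to one structure.

**Theorem 3.** *Let $\mathcal M$ be admissible, $\gamma>0$ and $C\in\mathcal{RH}_\infty^{n\times n}$. The following are equivalent:*

(i) *$[P,I_N\otimes C]$ is stable for all $N\ge1$ and all $P\in\mathcal P_{Nn}(\mathcal M,\gamma)$;*

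(ii) *$[P,I_2\otimes C]$ is stable for all $P\in\mathcal P^6_{2n}(\mathcal M,\gamma)$;*

(iii) *$\gamma C(j\omega)$ is separated from $Z_\omega$ for every $\omega\in[0,\infty]$.*

*If $C=C^T$, they are also equivalent to each of:*

(iv) *$[P,C]$ is stable for all $P\in\mathcal P_n(\mathcal M,\gamma)$;*

(v) *$[P,C]$ is stable for all $P\in\mathcal P^3_n(\mathcal M,\gamma)$.*

**Proof.** Theorem 1 shows that (iii) implies (i). Statement (i) contains (ii) and (iv), and (iv) contains (v). It remains to show that if (iii) fails, then (ii) fails, and so does (v) when $C=C^T$.

Suppose that $M=\gamma C(j\omega)$ is not separated from $Z_\omega$, and take $\Phi$ and $\Lambda$ from Lemma 7. If $z_i\ne0$, choose $p_i\in\mathcal M$ with $p_i(j\omega)=z_i$. If $z_i=0$, put $p_i=0$, which amounts to omitting that term. Let $\Delta=\operatorname{diag}(p_1,p_2,p_3)$.

If $C=C^T$, take $\Phi$ real. Then $P=\gamma\Phi\Delta\Phi^T$ belongs to $\mathcal P_n^3(\mathcal M,\gamma)$ and satisfies $\det(I-P(j\omega)C(j\omega))=0$. By Lemma 1, (v) fails.

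In general, write $\Phi=A+jB$ with $A$ and $B$ real, and put
$$\Psi=\begin{bmatrix}A&-B\\B&A\end{bmatrix}=I_2\otimes A+J\otimes B,\qquad P=\gamma\Psi(I_2\otimes\Delta)\Psi^T .$$
Choose a unitary $U$ with $U^*JU=\operatorname{diag}(j,-j)$. Then
$$(U^*\otimes I_n)\Psi(U\otimes I_3)=\operatorname{diag}(\Phi,\bar\Phi).$$
Hence $\Psi$ is a contraction and $P\in\mathcal P_{2n}^6(\mathcal M,\gamma)$. Furthermore, $P(j\omega)(I_2\otimes C(j\omega))$ is similar to $\operatorname{diag}(\Phi\Lambda\Phi^*M,\ \bar\Phi\Lambda\Phi^TM)$, which has the eigenvalue $1$. By Lemma 1, (ii) fails. ∎

Two examples, both with NI modes and $\gamma=1$, show that the last part of Theorem 3 is tight.

**Example 1 (three modes are needed).** For $i=1,2,3$, let
$$p_i(s)=\frac{\kappa_i}{s^2+is+1+i^2/2},\qquad\kappa_i=\sqrt{i^2+i^4/4},$$
and let $\mathcal M=\{p_1,p_2,p_3\}$. Then $|p_i(j\omega)|^2=\kappa_i^2/(\kappa_i^2+(\omega^2-1)^2)$, and the numbers $z_i=p_i(j)$ are distinct points of the unit circle.

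Choose stable real all-pass functions $\sqrt3f_i$ such that $f_i(j)^2=\bar z_i/3$. Functions of order at most one suffice. Put $f=(f_1,f_2,f_3)^T$ and $C=ff^T$, so that $\det(I-PC)=1-f^TPf$. For $P=\operatorname{diag}(p_1,p_2,p_3)$, this determinant vanishes at $s=j$.

Now let $P=\Psi\operatorname{diag}(p_{i_1},p_{i_2})\Psi^T$ with $\Psi$ a real contraction. Put $g=\Psi^Tf(j\omega)$, so that $|g|\le|f(j\omega)|=1$. The equation $\sum_\ell p_{i_\ell}(j\omega)g_\ell^2=1$ forces $\omega=1$, $|g|=1$ and $g_\ell^2=|g_\ell|^2\bar z_{i_\ell}$. The equality $|g|=1$ gives $\Psi\Psi^Tf(j)=f(j)$, and hence
$$\tfrac13(\bar z_1+\bar z_2+\bar z_3)=f(j)^Tf(j)=g^Tg=|g_1|^2\bar z_{i_1}+|g_2|^2\bar z_{i_2}.$$
This would put the centroid of a nondegenerate triangle on one of its edges. By Lemma 1, $C$ therefore stabilises all of $\mathcal P_3^2(\mathcal M,1)$, although it does not stabilise all of $\mathcal P_3^3(\mathcal M,1)$.

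**Example 2 (symmetry is needed).** Let $\mathcal M=\{p\}$, where
$$p(s)=\frac1{s^2+s/2+1},\qquad\text{and let}\qquad C=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$
Every plant in $\mathcal P_2(\mathcal M,1)$ equals $pX$ for a real $X$ with $0\le X\le I$. Its closed-loop polynomial is $s^2+s/2+1-X_{21}$, which is Hurwitz because $|X_{21}|\le1/2$. Thus (iv) holds.

However, $\Phi=(1,j)^T/\sqrt2$ satisfies $p(j)\Phi^*C\Phi=1$. By Lemma 4, (iii) fails. Two copies of this controller therefore destabilise some structure built from the same mode.

### 4.3 Uncertainty with a minimum damping ratio

Theorems 2 and 3 combine into one statement that covers every $\zeta\ge0$.

**Theorem 4.** *Let $C\in\mathcal{RH}_\infty^{n\times n}$, $\gamma>0$ and $\zeta\ge0$. The following are equivalent:*

(i) *$[P,I_N\otimes C]$ is stable for all $N\ge1$ and all $P\in\mathcal P_{Nn}(\mathcal M_\zeta,\gamma)$;*

(ii) *$C(s)+C(s)^T<2\gamma^{-1}I$ at $s=0$ and $s=\infty$, and $M=\gamma C(j\omega)$ satisfies (5) for every $\omega\in(0,\infty)$.*

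*If $C=C^T$ or $\zeta=0$, they are also equivalent to:*

(iii) *$[P,C]$ is stable for all $P\in\mathcal P_n(\mathcal M_\zeta,\gamma)$.*

*For $\zeta=0$, statement (ii) holds if and only if $C$ is SNI and $C(0)<\gamma^{-1}I$.*

**Proof.** For $\zeta>0$, combine Theorem 3 with Lemma 5(a) and (c).

Let $\zeta=0$. The final assertion follows from Lemmas 5(b) and 3(a). Theorem 2, applied to $I_N\otimes C$, then shows that (ii) implies (i). Statement (i) contains (iii). The plants (7) belong to $\mathcal P_n(\mathcal M_0,\gamma)$, so (iii) implies (ii) by Theorem 2. ∎

The last result measures how much of the NI property survives when $\zeta>0$. It requires neither symmetry nor several copies of the controller.

**Theorem 5.** *Let $C\in\mathcal{RH}_\infty^{n\times n}$, $\gamma>0$ and $\zeta>0$. If $[P,C]$ is stable for all $P\in\mathcal P^2_n(\mathcal M_\zeta,\gamma)$, then*
$$j\big(C(j\omega)-C(j\omega)^*\big)>-\frac{4\zeta}{\gamma}\,\bar\sigma\big(I-\gamma C(j\omega)\big)^{1/2}\,I\qquad\forall\omega\in(0,\infty). \tag{11}$$
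*For every $n$, $\gamma$ and $\zeta$, the constant $4$ cannot be reduced, even among symmetric controllers that stabilise all of $\mathcal P_n(\mathcal M_\zeta,\gamma)$.*

**Proof.** **Step 1: the inequality.** Fix $\omega\in(0,\infty)$, and put $M=\gamma C(j\omega)$ and $\tau=\bar\sigma(I-M)^{1/2}$. If (11) fails at $\omega$, some unit vector $x$ satisfies $\operatorname{Im}(x^*Mx)\ge2\zeta\tau$.

We claim that there are a real matrix $E$ with $m\le2$ orthonormal columns $e_i$, and numbers $w_i$, such that
$$\det(\operatorname{diag}(w_i)-E^TME)=0,\qquad\operatorname{Im}w_i\ge2\zeta|1-w_i|^{1/2}. \tag{12}$$
If $\tau=0$, then $M=I$, and we take $m=1$ and $w_1=1$. If $\tau>0$, let
$$h(w)=|w-1|^2-\frac{2\tau^3}{\zeta}\operatorname{Im}w+3\tau^4 .$$
For this $h$, the left side of (6) is
$$|(M-I)x|^2-\frac{2\tau^3}{\zeta}\operatorname{Im}(x^*Mx)+3\tau^4\le\tau^4-4\tau^4+3\tau^4=0 .$$
Lemma 6 supplies $E$ and $w_i$ that satisfy the first part of (12), with $h(w_i)\le0$. Put $t_i=|1-w_i|^{1/2}$. The arithmetic–geometric mean inequality gives
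$$\frac{2\tau^3}{\zeta}\operatorname{Im}w_i\ge t_i^4+3\tau^4\ge4t_i\tau^3,$$
which is the second part of (12).

Now set
$$k_i=\max\{1,\operatorname{Re}w_i\},\qquad\mu_i=\frac{k_i-\operatorname{Re}w_i}{\omega^2},\qquad\delta_i=\frac{\operatorname{Im}w_i}{\omega}.$$
Then $\omega^2\mu_ik_i=\max\{0,1-\operatorname{Re}w_i\}\le|1-w_i|$. By (12), $\delta_i\ge2\zeta\sqrt{\mu_ik_i}$. Since also $k_i\ge1$, we obtain
$$P(s)=\sum_{i=1}^m\frac{\gamma\,e_ie_i^T}{\mu_is^2+\delta_is+k_i}\in\mathcal P_n^2(\mathcal M_\zeta,\gamma).$$
The denominators equal $w_i$ at $s=j\omega$. By (12) and Lemma 2, $[P,C]$ is not stable. This contradiction proves (11).

**Step 2: the constant.** Put $\kappa=2\zeta\sqrt{R-2\zeta^2}$, where $R>2\zeta^2$ is large enough that $R>\kappa+1$. Define
$$C(s)=\frac1\gamma\left(1-R+\kappa\,\frac{s-1}{s+1}\right)I_n. \tag{13}$$
We verify Theorem 4(ii). The conditions at $0$ and $\infty$ hold because $1-R\pm\kappa<0$.

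At any other frequency, $I-\gamma C(j\omega)=(R-\kappa e^{j\phi})I$ for some real $\phi$. Put $v=(R-\kappa e^{j\phi})^{-1}$, so that $0<\operatorname{Re}v<1$. Membership of $v$ in $\Sigma_\zeta$ would require $\kappa^2\sin^2\phi\ge4\zeta^2(R-\kappa\cos\phi)$. However,
$$\kappa^2\sin^2\phi+4\zeta^2\kappa\cos\phi=\kappa^2+4\zeta^4-(\kappa\cos\phi-2\zeta^2)^2<4\zeta^2R .$$
Thus $v\notin\Sigma_\zeta$.

The points tested in (5) are $v_t=1-t+tv$ for $0<t\le1$. If $v_t\in\Sigma_\zeta$, then $\operatorname{Im}v\ge\operatorname{Im}v_t\ge0$ and $0<\operatorname{Re}v\le\operatorname{Re}v_t$. Since $\chi$ is increasing, this would put $v$ in $\Sigma_\zeta$. Hence (5) holds, and $C$ stabilises all of $\mathcal P_n(\mathcal M_\zeta,\gamma)$.

At $\omega=1$, we have $\gamma C(j)=(1-R+j\kappa)I$. Any constant that can replace $4$ in (11) must therefore exceed
$$\frac{2\kappa}{\zeta(R^2+\kappa^2)^{1/4}},$$
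and this tends to $4$ as $R\to\infty$. ∎

The controller (13) violates the NI inequality at every $\omega\in(0,\infty)$. Thus, under a static gain bound, any positive lower bound on the damping ratio makes the NI property unnecessary. The gain bound is essential. If $C$ stabilises $\mathcal P_n^2(\mathcal M_\zeta,\gamma)$ for one $\zeta>0$ and every $\gamma>0$, then letting $\gamma\to\infty$ in (11) shows that $C$ is NI.

## 5 Conclusions

The converse NI theorems do not depend on nonreciprocal or high-order uncertainty, since two undamped modes with real shapes already force a stable controller to be SNI. When a positive minimum damping ratio and a static gain bound are both known, the NI property is no longer required. For symmetric controllers, and for arbitrary controllers used in several copies, the exact requirement is Theorem 4(ii). It is one instance of a circle condition that is exact in the same sense for every admissible set of modes.

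An exact frequency-wise test for a single nonsymmetric controller with damped modes remains open. Example 2 shows that for general mode sets such a test must differ from (3), much as the real stability radius [12] differs from the complex one. Controller synthesis under (5) is a further natural problem.
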